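# A square root law for rate-limited controls under a state constraint, and the two rhythms of an optimal race

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a runner recovers energy by slowing down, the optimal force may exist only as a probability distribution. Aftalion and Bonnans restored classical solutions by bounding the derivative of the force by a constant $C$, and observed oscillations numerically. We determine the cost and frequency of such oscillations as $C\to\infty$, for nonlinear $C^1$ control systems with a compact convex control set, a free final state and one state constraint. We assume that each optimal relaxed control has a unique multiplier, and that its Hamiltonian has at most two minimizers at almost every contact time. No second order condition or arc structure is assumed. The loss, multiplied by $C^{1/2}$, then converges to an explicit integral, minimized over the relaxed optima. On regular boundary arcs, the multiplier also gives the switching frequency.

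The hypotheses hold for the runner with general drag, convex recreation, and a smooth oxygen uptake that is positive at zero energy. For a three-arc race with constant uptake, linear drag and moderate quadratic recreation, the lost distance is $AC^{-1/2}+BC^{-2/3}+O(C^{-3/4})$, with explicit constants. The optimal force is then asymptotically a square wave, with a period of order $C^{-1/3}$ in mid-race and $C^{-1/2}$ after exhaustion.

**Key-words:** Running race, energy recreation, optimal control, relaxation, state constraint, rate constraint, singular arc.

## 1 Introduction

How should a runner spend a limited store of energy? Keller [12] answered with a race in three parts:

1. a start at full force,
2. a long stretch at constant speed,
3. a finish during which the energy stays at zero.

Proofs based on the maximum principle are given in [11, 2], and richer physiological models are studied in [1, 3]. Aftalion and Bonnans [2] added a term that recreates energy during deceleration. Under a monotonicity hypothesis, they showed that the optimum then exists only in the relaxed sense: the force alternates infinitely fast between zero and its maximum. They therefore imposed a bound $|\dot f|\le C$, and their simulations displayed regular oscillations of the speed. Their analysis leaves open what selects the period, and how much distance the bound costs.

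The same questions arise whenever a nonconvex control problem is implemented with an actuator of finite speed. Qualitative approximation results are classical [16, 5]. First order rounding estimates such as [14] lead to a loss $O(C^{-1/2})$ when the constraints can be tightened at a linear cost, but they give no lower bound and do not describe the optimal controls. Caponigro, Ghezzi, Piccoli and Trélat [7] bound the cost of a total variation penalty, and prove convergence of a related regularization under state constraints. The closest sharp results are those of Müller [13] and Alberti and Müller [4]. They find an exponent $2/3$ and a local period for scalar two-well variational problems without obstacle. We know of no earlier determination of the leading coefficient for a general control system with an active state constraint.

In this paper, we obtain

- the limit of $C^{1/2}$ times the loss, a selection rule among relaxed optima, and the switching frequency on regular boundary arcs, for one state constraint, a unique multiplier and at most two minimizers of the Hamiltonian on the contact set (Theorem 3.2),
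- a verification of these hypotheses for the runner, when the oxygen uptake is smooth and positive at zero energy (Corollary 3.3),
- a two-term expansion and two distinct periods, for three-arc races in Keller's model with moderate quadratic recreation (Theorem 3.4).

The main difficulty is the lower bound. Without a second order condition, we do not know how fast optimal trajectories approach the relaxed one, so we cannot expand the cost around it. Instead we improve the given control, by using its own values in a different order. This pushes the trajectory down to the constraint, and gains a Lie bracket term proportional to the density of the multiplier.

Several ingredients are borrowed. The square root trade-off is that of Harris's lot size formula [10], and the mechanism behind our second term is that of [13, 4]. We measure transitions by a geodesic distance, as in the theory of phase transitions [8]. We also use sensitivity under a unique multiplier [6], symmetric composition [15], and an integration by parts in the spirit of Goh [9].

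Section 2 presents the running models and a formal computation of the periods. Section 3 contains the statements and proofs, and Section 4 concludes. The multiplier of the runner is studied in the appendix.

## 2 Presentation of the models

### 2.1 First model: general uptake and recreation

The speed $v$, the energy $e$ and the force $f$ satisfy

$$\dot v=f-\phi(v),\qquad \dot e=\sigma(e)+\eta(f-\phi(v))-fv,\qquad v(0)=0,\quad e(0)=e^0>0, \tag{1}$$

$$0\le f\le f_M,\qquad e\ge0,\qquad |\dot f|\le C. \tag{2}$$

The value $f(0)$ is free. We denote by $D_C$ the maximum of $\int_0^Tv\,dt$, which exists by Ascoli's theorem, and by $D_\infty$ the relaxed maximum without rate bound. We assume that

$$\begin{cases}\sigma \text{ is bounded and } C^1,\quad \sigma(0)>0;\\ \phi \text{ is } C^1 \text{ and increasing},\quad \phi(0)=0,\quad \phi(v_M)=f_M \text{ for some } v_M;\\ \eta \text{ is convex and } C^1,\text{ zero on } [0,\infty) \text{ and positive on } (-\infty,0).\end{cases} \tag{3}$$

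Then $0\le v<v_M$. Set

$$R(v)=\eta(-\phi(v)),\qquad K(v)=\frac{v^2}2+\frac1{f_M}\int_0^vR,\qquad P=\phi K'-R, \tag{4}$$

$$L(v,f)=\Big(1-\frac f{f_M}\Big)R(v)-\eta(f-\phi(v)),\qquad w(v)=\int_0^{f_M}L(v,f)\,df. \tag{5}$$

The function $L$ is the power wasted by using an intermediate force. It is concave in $f$, vanishes at $0$ and $f_M$, and is positive in between when $0<v<v_M$. We have

$$\dot e=\sigma+R(v)-fK'(v)-L,\qquad \frac d{dt}\big(e+K(v)\big)=\sigma-P(v)-L. \tag{6}$$

For a relaxed race with mean force $\bar f$, we write $k=\bar f(f_M-\bar f)/f_M$.

### 2.2 Second model: Keller's race with quadratic recreation

Here we take

$$\phi(v)=v/\tau,\qquad \eta(a)=c_0\min(a,0)^2,\quad 0<c_0<\tau,\qquad \sigma\in(0,f_Mv_M)\text{ constant}. \tag{7}$$

The condition $c_0<\tau$ says that a coasting runner recovers less than the kinetic energy lost. The function

$$P(v)=(1-c_0/\tau)\,v^2/\tau+c_0v^3/(\tau^3f_M)$$

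is then increasing and uniformly convex on $[0,v_M]$, and so is $K$. Define $v_\sigma$ by $P(v_\sigma)=\sigma$. For $v_*\in(v_\sigma,v_M)$, put

$$v_T=v_*-\frac{P(v_*)-\sigma}{P'(v_*)}\in(v_\sigma,v_*). \tag{8}$$

A *three-arc race* $(\bar v,\bar e)$ is a relaxed race that mixes only the forces $0$ and $f_M$, as follows.

- The force is $f_M$ until the time $t_1$ at which $\bar v=v_*$. We require $\bar e(t_1)>0$.
- The speed stays at $v_*$ until the time $t_2$ at which $\bar e=0$.
- Then $\bar e=0$ and $K'(\bar v)\dot{\bar v}=\sigma-P(\bar v)$, until the time $T$ at which $\bar v=v_T$.

On the last two arcs $0<\bar f<f_M$. This is the structure found in [2, Theorem 3.16], and Lemma 3.9 will confirm that such a race is optimal.

If $e^0>K(v_\sigma)$, every large $T$ is the duration of a three-arc race. Indeed, by (6), $\bar e(t_1)$ stays bounded away from zero as $v_*\downarrow v_\sigma$, so that $T$ tends continuously to infinity.

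Define

$$\lambda=\frac1{P'(v_*)}\ \text{ on }[0,t_2],\qquad \lambda=\frac{\bar v-v_T}{P(\bar v)-\sigma}\ \text{ on }[t_2,T],\qquad m=-\dot\lambda. \tag{9}$$

Then, with $\asymp$ denoting equality up to factors bounded above and below,

$$\lambda P'(\bar v)+mK'(\bar v)=1\ \text{ on }[t_1,T];\qquad m\asymp t-t_2,\quad \lambda\asymp T-t\ \text{ on }[t_2,T]. \tag{10}$$

The identity follows by differentiating (9). For the estimate on $m$, note that $(P-\sigma)K'm=P(v)-\sigma-(v-v_T)P'(v)$ at $v=\bar v$. This function of $v$ vanishes at $v_*$ and has derivative $-(v-v_T)P''(v)$.

### 2.3 Two periodic patterns

The following computation is formal and is not used in the proofs. Let the force alternate between $0$ and $f_M$, with mean $\bar f$ and period $\ell$. The ramps cost a distance $2\lambda w/(C\ell)$ per unit time.

On the second arc, the speed is a sawtooth of height $k\ell$, which costs $\lambda P''(k\ell)^2/24$. On the third arc, the energy is a sawtooth of height $K'k\ell$. It must lie above zero, which costs $mK'k\ell/2$. The best periods are therefore $\ell_1C^{-1/3}$ and $\ell_2(t)C^{-1/2}$, where

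$$\ell_1=\Big(\frac{24\,w(v_*)}{P''(v_*)k^2}\Big)^{1/3},\qquad \ell_2(t)=2\Big(\frac{\lambda\, w(\bar v)}{mK'(\bar v)k}\Big)^{1/2}. \tag{11}$$

The losses on the third and second arcs are then $AC^{-1/2}$ and $BC^{-2/3}$, with

$$A=2\int_{t_2}^T\big(m\lambda\, w(\bar v)K'(\bar v)k\big)^{1/2}dt,\qquad B=\frac{3(t_2-t_1)\,w(v_*)}{P'(v_*)\,\ell_1}. \tag{12}$$

## 3 Mathematical analysis

### 3.1 Statement of the problem

Let $U$ be a compact convex subset of a Euclidean space. Let $F:\mathbb R^n\times U\to\mathbb R^n$ and its derivative $F_x$ be continuous. Let $\Phi,E:\mathbb R^n\to\mathbb R$ be $C^1$, with $E(x_0)>0$. We denote by $V_C$ the value of

$$(P_C)\qquad \operatorname{Min}\Phi(x(T));\quad \dot x=F(x,u),\quad x(0)=x_0,\quad u\in U,\quad E(x)\ge0,\quad |\dot u|\le C.$$

A relaxed control is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. We write $F(x,\nu)=\int F(x,u)\,\nu(du)$, also for signed measures. We assume that all relaxed trajectories stay in a fixed compact set on $[0,T]$, and that one of them satisfies the state constraint.

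We use the classical fact [16] that every sequence of relaxed controls has a weakly convergent subsequence, along which the trajectories converge uniformly. Thus the relaxed problem, without rate bound, has a value $V$ and a nonempty set $\mathcal S$ of solutions.

Let $\bar\nu\in\mathcal S$ have trajectory $\bar x$ and *contact set* $\Gamma=\{t:E(\bar x(t))=0\}$. A finite measure $\mu\ge0$ on $\Gamma$ determines a right-continuous costate by

$$p(t)=\Phi'(\bar x(T))+\int_t^Tp\,F_x(\bar x,\bar\nu)\,dt'-\int_{(t,T]}E'(\bar x)\,d\mu. \tag{13}$$

We call $\mu$ a *multiplier* if, for a.e. $t$, $\bar\nu_t$ is concentrated on the minimizers of the Hamiltonian $H(t,u)=p(t)F(\bar x(t),u)$. We assume that, for each $\bar\nu\in\mathcal S$:

**(H1)** There is exactly one multiplier.

**(H2)** For a.e. $t\in\Gamma$, $H(t,\cdot)$ has at most two minimizers in $U$.

Put $W(t,u)=H(t,u)-\min_UH(t,\cdot)$ and $s(t,u)=E'(\bar x(t))F(\bar x(t),u)$. Let $\Gamma_2$ be the set of $t\in\Gamma$ at which there are exactly two minimizers $u_+,u_-$, with

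$$s_+:=s(t,u_+)>0,\qquad s_-:=-s(t,u_-)>0.$$

The derivative of $E(\bar x)$ vanishes a.e. on $\Gamma$. Hence, a.e. on $\Gamma_2$, $\bar\nu_t$ gives the weight $s_\mp/(s_++s_-)$ to $u_\pm$. At a.e. other time of $\Gamma$, $s(t,\cdot)$ vanishes on the support of $\bar\nu_t$.

On $\Gamma_2$ we define the bounded positive functions

$$\kappa=\frac{s_+s_-}{s_++s_-},\qquad d=\inf_\gamma\int W(t,\gamma)\,|\dot\gamma|, \tag{14}$$

where $\gamma$ ranges over the Lipschitz paths in $U$ from $u_-$ to $u_+$. With $m$ the density of the absolutely continuous part of $\mu$, set

$$\mathcal A(\bar\nu)=2\int_{\Gamma_2}\sqrt{m\,\kappa\, d}\ dt. \tag{15}$$

Let $F_\pm$ and $F'_\pm$ be the values of $F$ and $F_x$ at $(\bar x(t),u_\pm)$.

**Lemma 3.1.** *For a.e. $t\in\Gamma_2$,*

$$m\,(s_++s_-)=p\,(F'_-F_+-F'_+F_-). \tag{16}$$

*Proof.* The functions $p$, $\bar x$ and $\min_UH$ have bounded variation. At a.e. $t$ they are differentiable, with $\dot p=-pF_x(\bar x,\bar\nu_t)+mE'(\bar x)$ and $\dot{\bar x}=F(\bar x,\bar\nu_t)$.

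Freeze $u_\pm$ at such a time $t\in\Gamma_2$. The nonnegative functions $W(\cdot,u_\pm)$ vanish at $t$, and so do their derivatives. Subtracting the two derivatives gives

$$m(s_++s_-)=p\big[F_x(\bar x,\bar\nu_t)(F_+-F_-)-(F'_+-F'_-)F(\bar x,\bar\nu_t)\big].$$

The bracket equals $F'_-F_+-F'_+F_-$, whatever the two weights of $\bar\nu_t$. □

From now on, (16) defines $m$ at every point of $\Gamma_2$. We call $t\in\Gamma_2\cap(0,T)$ *regular* if $m(t)>0$, $\mu(\{t\})=0$, and $E(\bar x)$ has derivative zero at $t$. Almost every point of $\Gamma_2$ with $m>0$ is regular.

On a compact interval of regular times, $p$ is continuous. So are $u_\pm$, since limits of minimizers are minimizers and the sign of $s$ distinguishes them. Hence $s_\pm$ and $m$ are continuous there. So is $d$, because $W(t',\cdot)/W(t,\cdot)\to1$ as $t'\to t$, uniformly outside any neighborhood of $u_\pm(t)$.

A *passage* between two disjoint closed sets of times is an open interval that meets neither set and has one endpoint in each.

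### 3.2 Main results

**Theorem 3.2.** *In the setting of Section 3.1, assume (H1) and (H2). Then:*

(i) *We have*

$$\lim_{C\to\infty}C^{1/2}(V_C-V)=\min_{\bar\nu\in\mathcal S}\mathcal A(\bar\nu). \tag{17}$$

(ii) *Along a sequence $C\to\infty$, let $u_C$ be feasible for $(P_C)$, with cost $V_C+o(C^{-1/2})$, and converge weakly to $\bar\nu$. Then $\bar\nu$ belongs to $\mathcal S$ and minimizes $\mathcal A$.*

(iii) *In (ii), let $I$ be a compact interval of regular times. Let $N_C(\rho)$ be the number of passages between the two sets $\{t\in I:|u_C(t)-u_\pm(t)|\le\rho\}$. Then*

$$\lim_{\rho\to0}\ \limsup_{C\to\infty}\Big|C^{-1/2}N_C(\rho)-\int_I\sqrt{m\kappa/d}\ dt\Big|=0. \tag{18}$$

The contact set need not be a finite union of intervals, and the singular part of $\mu$ does not contribute to (17).

**Corollary 3.3.** *Under (3), the running problem satisfies (H1) and (H2) for every $T>0$. With $-\lambda$ the costate of the energy,*

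$$\lim_{C\to\infty}C^{1/2}(D_\infty-D_C)=\min\ 2\int_{\{\bar e=0\}}\big(m\lambda\, w(\bar v)K'(\bar v)k\big)^{1/2}dt,$$

*where the minimum is over the optimal relaxed races.*

For the last result we divide a race into alternating *phases*. A *push* ends when $f$ reaches $C^{-1/8}$, and a *coast* ends when $f$ reaches $f_M-C^{-1/8}$. The first phase is a push if $f(0)>C^{-1/8}$, and a coast otherwise.

**Theorem 3.4.** *Assume (7), and let $T$ be the duration of a three-arc race. Then:*

(i) *With the positive constants (12), as $C\to\infty$,*

$$D_C=D_\infty-AC^{-1/2}-BC^{-2/3}+O(C^{-3/4}). \tag{19}$$

(ii) *Let $I$ be a compact subinterval of $(t_1,t_2)$ or of $(t_2,T)$, and set $\ell=\ell_1C^{-1/3}$ or $\ell=\ell_2(t)C^{-1/2}$ accordingly. For an optimal race, divide the length of the phase containing $t$ by $\ell\bar f/f_M$ for a push, and by $\ell(1-\bar f/f_M)$ for a coast. This ratio tends to $1$ in measure on $I$. Moreover, $f-f_M\mathbf 1_{\rm push}\to0$ in $L^1(I)$.*

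Theorem 3.2 is proved in Sections 3.3 to 3.5, Theorem 3.4 in Section 3.6, and the corollary in Appendix A. The letter $c$ denotes positive constants that may change from line to line. Auxiliary notation is local to each subsection.

### 3.3 The linearized problem

Fix $\bar\nu\in\mathcal S$. Write $h=C^{-1/2}$, $\bar E'=E'(\bar x(\cdot))$ and $\bar\Phi'=\Phi'(\bar x(T))$. For $r\in L^1$, let $\zeta[r]$ solve $\dot\zeta=F_x(\bar x,\bar\nu)\zeta+r$ with $\zeta(0)=0$. By (13),

$$\bar\Phi'\zeta[r](T)-\int\bar E'\zeta[r]\,d\mu=\int_0^Tp\,r\,dt. \tag{20}$$

We need two stability facts.

- If $r_j\to r$ weak$*$ in $L^\infty$, then $\zeta[r_j]\to\zeta[r]$ uniformly.
- Let $r_j$ be bounded in $L^1$, $\nu_j\to\bar\nu$ weakly and $x_j\to\bar x$ uniformly. Then replacing $F_x(\bar x,\bar\nu)$ by $F_x(x_j,\nu_j)$ changes $\zeta[r_j]$ by $o(1)$, uniformly.

For the second fact, the primitive of the difference of the two matrices tends uniformly to zero, while $\zeta[r_j]$ has bounded variation uniformly in $j$. Integration by parts and Gronwall's lemma give the claim.

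Let $\mathcal C$ be the convex cone of the functions $\xi=\zeta[\beta(F(\bar x,\nu)-F(\bar x,\bar\nu))]$, where $\beta\ge0$ and $\nu$ is a relaxed control.

**Lemma 3.5.** *For every continuous function $b$ and every $\alpha>0$, there is $\xi\in\mathcal C$ with $\bar E'\xi>b$ on $\Gamma$ and $\bar\Phi'\xi(T)<\int b\,d\mu+\alpha$.*

*Proof.* We may assume that $\Gamma$ is nonempty. By (20) and measurable selection, a measure $\mu'\ge0$ on $\Gamma$ is a multiplier if and only if $\bar\Phi'\xi(T)\ge\int\bar E'\xi\,d\mu'$ on $\mathcal C$.

Some $\xi\in\mathcal C$ has $\bar E'\xi>0$ on $\Gamma$. Otherwise, separation would give a nonzero $\mu_0\ge0$ with $\int\bar E'\xi\,d\mu_0\le0$ on $\mathcal C$, and $\mu+\mu_0$ would be a second multiplier. Therefore

$$\Pi(b)=\inf\{\bar\Phi'\xi(T):\ \xi\in\mathcal C,\ \bar E'\xi>b\text{ on }\Gamma\}\ \ge\ \int b\,d\mu$$

is finite, nondecreasing and sublinear on the continuous functions on $\Gamma$. It satisfies $\Pi(\bar E'\xi)\le\bar\Phi'\xi(T)$ on $\mathcal C$. Every linear functional below $\Pi$ is thus a nonnegative measure and a multiplier, so it equals $\mu$. By the Hahn–Banach theorem, $\Pi(b)=\int b\,d\mu$. □

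### 3.4 Upper bound

**Proposition 3.6.** *For each $\bar\nu\in\mathcal S$, $\limsup_{h\to0}(V_C-V)/h\le\mathcal A(\bar\nu)$.*

*Proof.* (a) *Reduction.* It suffices to prove, for every continuous $a>0$ on $[0,T]$, that

$$\limsup\frac{V_C-V}h\le\int a\,d\mu+\int_{\Gamma_2}\frac{\kappa d}a\,dt. \tag{21}$$

Indeed, (21) then extends to Borel functions with values in $[\alpha,1/\alpha]$, by approximation a.e. for $\mu+dt$. Take $a=\alpha$ outside $\Gamma_2$ and on a null set carrying the singular part of $\mu$. Elsewhere, take the projection of $\sqrt{\kappa d/m}$ onto $[\alpha,1/\alpha]$. The right side of (21) is then at most $\mathcal A(\bar\nu)+c\alpha$.

(b) *Patterns.* Fix $Z\ge1$. In this proof, $c$ and the constants in $O(1/Z)$ depend only on the data and on $\mu$. Divide $[0,T]$ into cells $I=[t_I,t_I+\delta]$, with $\delta=T/\lfloor T/(Zh)\rfloor$, so that $\delta/h\to Z$. Let $x_I=\bar x(t_I)$, and let $\bar\nu_I$ be the mean of $\bar\nu$ on $I$.

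A *pattern* on $I$ is a step function $\hat u:I\to U$, symmetric about the midpoint, together with a Lipschitz path in $U$ across each jump. We require that

$$\text{the means of }F(x_I,\hat u),\ F_x(x_I,\hat u)\text{ on }I\text{ be }F(x_I,\bar\nu_I),\ F_x(x_I,\bar\nu_I). \tag{22}$$

If $E(x_I)\le h^{1/2}$, we also require that

$$\Big|\int_{t_I}^tE'(x_I)\big(F(x_I,\hat u)-F(x_I,\bar\nu_I)\big)\Big|\le h\,a(t_I),\qquad t\in I. \tag{23}$$

The *price* of a pattern is $(h/\delta)\sum_\gamma\int W(t_I,\gamma)|\dot\gamma|$, summed over its paths.

Carathéodory's theorem gives a symmetric step function satisfying (22), with at most $c$ jumps. We call it *basic*. Compressing it, repeating it $\lceil cZ/\min a\rceil$ times and using straight paths gives a pattern. Its price and total path length are bounded independently of $h$ and $I$.

For large $\Lambda$, let $\pi_h^\Lambda(t)$ be the infimum of the prices on the cell containing $t$, among patterns of total path length at most $\Lambda$. We claim that, for a.e. $t$,

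$$\lim_{\Lambda\to\infty}\limsup_{h\to0}\pi_h^\Lambda(t)\le\mathbf 1_{\Gamma_2}\frac{\kappa d}a+\frac cZ. \tag{24}$$

For a.e. $t$, $p$ is continuous at $t$, and $\bar\nu_I\to\bar\nu_t$ weakly as the cell shrinks to $t$. There are three cases.

If $t\notin\Gamma$, condition (23) is eventually void, and a basic function suffices.

If $t\in\Gamma\setminus\Gamma_2$, choose a basic function that also preserves the mean of $|s(t,\cdot)|$. This mean tends to zero, so the left side of (23) is $o(h)$.

If $t\in\Gamma_2$, split $\bar\nu_I$ into its parts in the balls of small radius $\rho$ about $u_+$ and $u_-$, and a remainder of mass $o(1)$. Apply Carathéodory's theorem to each part. This gives three step functions, with at most $c$ jumps and total duration $\delta/2$. Let $N=\lfloor\kappa Z/(4a(t))\rfloor+1$. Cut the $+$ function into $2N$ equal slices, and the $-$ function into $N$ equal slices. On the first half of $I$, run the remainder and then $N$ groups of slices $(+,-,+)$. Complete by symmetry.

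Condition (22) holds. The integral in (23) is close to a sawtooth between $\pm\kappa\delta/(4N)$, with an error that is an arbitrarily small multiple of $\delta$ when $\rho$ and $h$ are small. Since $\kappa Z/(4N)<a(t)$, condition (23) holds.

There are $4N$ jumps between the two balls, and at most $c$ others. For the former, use a fixed path that nearly attains $d$, extended by two segments of length at most $\rho$. As $4N/Z\le\kappa/a+4/Z$, this proves (24).

(c) *The control.* Take a sequence $h\to0$ realizing the upper limit in (21). By (24), Fatou's lemma and dominated convergence, we can fix $\Lambda$ and choose patterns such that

$$\limsup\sum_I\delta\cdot\text{price}(I)\le\int_{\Gamma_2}\frac{\kappa d}a\,dt+\frac cZ.$$

Put $r_I=(h/\delta)\sum_\gamma\int(F(x_I,\gamma)-F(x_I,\bar\nu_I))|\dot\gamma|$. These values define uniformly bounded step functions, which converge weak$*$ to some $r$ along a subsequence. Since $p(t_I)r_I\le\text{price}(I)$ and $p$ has bounded variation,

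$$\int p\,r\,dt\le\int_{\Gamma_2}\frac{\kappa d}a\,dt+\frac cZ. \tag{25}$$

Apply Lemma 3.5 with $b=a-\bar E'\zeta[r]+c_1/Z$ and $\alpha=1/Z$, where $c_1$ is chosen below. We obtain $\xi$, generated by some $\beta$ and $\nu$. Let $\nu_I$ be the mean of $\nu$ on $I$.

On each cell we define a control $u$ as follows.

- Run the pattern, inserting its paths at speed $C=h^{-2}$.
- Then spend a time $\beta h\delta$ on at most $n+1$ values, for which the mean of $F(x_I,\cdot)$ is $F(x_I,\nu_I)$.
- Link these values to each other and to the adjacent patterns by segments run at speed $C$. This takes a time at most $ch^2$.

To make room, shorten all steps of the pattern by a common factor $1-O(h)$. Then $|\dot u|\le C$, and

$$\frac1\delta\int_IF(x_I,u)=F(x_I,\bar\nu_I)+h\tilde r_I,\qquad \tilde r_I=r_I+\beta\big(F(x_I,\nu_I)-F(x_I,\bar\nu_I)\big)+O(1/Z).$$

(d) *The trajectory.* Let $x$ be the trajectory of $u$, and $y_I=x(t_I)-x_I$. By Gronwall's lemma, $y_I=O(h)$. The increment of $x$ on $I$ is therefore

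$$\int_IF(x_I,u)+\delta F_x(x_I,\bar\nu_I)y_I+\iint_{t'<t}F_x(x_I,\hat u(t))F(x_I,\hat u(t'))+o(h^2).$$

By symmetry and (22), the double integral equals $\frac12\delta^2F_x(x_I,\bar\nu_I)F(x_I,\bar\nu_I)$.

The increment of $\bar x$ is $\delta F(x_I,\bar\nu_I)$, plus the analogous double integral for $\bar\nu$, plus $o(h^2)$. Cell means of $F(\bar x,\bar\nu)$ and $F_x(\bar x,\bar\nu)$ converge in $L^1$. Hence the norms of the differences between the two double integrals have sum $o(h)$.

Thus $y_I$ has increments $\delta(F_x(x_I,\bar\nu_I)y_I+h\tilde r_I)$, up to errors of total size $o(h)$. It follows that, uniformly in $I$,

$$y_I/h=(\zeta[r]+\xi)(t_I)+O(1/Z)+o(1).$$

The same estimate holds at time $T$.

The state constraint holds on cells with $E(x_I)>h^{1/2}$, since $x-x_I=O(h)$ there. The other cells approach $\Gamma$ uniformly. On them, (23) gives

$$E(x(t))\ge\big[E(x_I)+(t-t_I)E'(x_I)F(x_I,\bar\nu_I)\big]+E'(x_I)y_I-h\,a(t_I)-o(h).$$

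The bracket is affine in $t$ and equals $E(\bar x)+o(h)$ at both ends of $I$, so it is at least $-o(h)$. Choosing $c_1$ large in terms of the data therefore makes $u$ feasible for small $h$.

Finally, by (20) and the choice of $\xi$,

$$\frac{\Phi(x(T))-V}h\le\int a\,d\mu+\int p\,r\,dt+\frac cZ+o(1).$$

We use (25) and let $Z\to\infty$. □

### 3.5 Lower bound

Consider a sequence $h\to0$ and feasible pairs $(u,x)=(u_h,x_h)$ for $(P_C)$. Suppose that

$$X_h:=\frac{\Phi(x(T))-V}h$$

is bounded, and that $u$ converges weakly to $\bar\nu$. Then $\bar\nu\in\mathcal S$. The first lemma turns an improvement of $u$ into a lower bound for $X_h$.

**Lemma 3.7.** *Fix finitely many nonoverlapping compact intervals $J$. Let relaxed controls $\tilde\nu_h\to\bar\nu$ have trajectories*

$$\tilde x=x+h\omega_h+h\zeta[r_h]+o(h)\quad\text{uniformly}.$$

*Assume that $\omega_h$ is uniformly bounded, $\omega_h(T)=0$ and $E(x)+hE'(x)\omega_h\ge0$. Assume that $r_h$ is bounded in $L^1$ and vanishes outside the intervals. Then*

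$$\liminf\Big(X_h-\sum_J\mathcal G_J\Big)\ge0,\qquad\text{where}\quad \mathcal G_J=-\int_Jp\,r_h-\|\bar E'\|_\infty\,\mu(J)\int_J|r_h|.$$

*Proof.* Pass to a subsequence realizing the lower limit. We may assume that $\int_J|r_h|\to\tau_J$. By Helly's theorem, we may also assume that $b_h=-\bar E'\zeta[r_h]$ converges pointwise and boundedly to some $b_0$. The function

$$b^*(t)=\limsup_{h\to0,\ t'\to t}b_h(t')$$

is upper semicontinuous. The equation for $\zeta$ gives $b^*\le b_0+\|\bar E'\|_\infty\sum_J\tau_J\mathbf 1_J$.

Choose a continuous $b>b^*$ with $\int b\,d\mu\le\int b^*d\mu+\alpha$. By compactness, $b_h<b$ for small $h$. Take $\xi$, $\beta$, $\nu$ from Lemma 3.5. By the stability facts, the control $(1-\beta h)\tilde\nu_h+\beta h\nu$ has trajectory $\tilde x+h\xi+o(h)$.

Along this trajectory, $E\ge h(\bar E'\xi-b_h)-o(h)$, which is positive in a fixed neighborhood of $\Gamma$. Outside that neighborhood, $E$ is positive by uniform convergence. The cost is therefore at least $V$. By (20),

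$$0\le X_h+\int p\,r_h\,dt-\int b_h\,d\mu+\int b\,d\mu+\alpha+o(1).$$

We let $h\to0$, and then $\alpha\to0$. □

At a regular time $t_0$, put $q=m\kappa$, $G_0=1+2\sqrt{qd}$, and

$$G(t_0,\bar N)=\min\{G_0,\ q/\bar N\}+d\bar N,\qquad \bar N\ge0.$$

The minimum of $G$ is $2\sqrt{qd}$, attained only at $\bar N=\sqrt{q/d}$.

A *$\rho$-splitting* of a compact interval $J\ni t_0$ is a partition $J=J_+\cup J_-\cup J_0$, with $J_\pm$ closed, such that

$$|u-u_\pm(t_0)|\le2\rho\ \text{ on }J_\pm,\qquad \min_\pm|u-u_\pm(t_0)|\ge\rho/2\ \text{ on }J_0.$$

We denote by $N$ the number of passages between $J_+$ and $J_-$, and set $\bar N=hN/|J|$.

**Lemma 3.8.** *Let $\alpha\in(0,1)$. For each regular $t_0$ there is $\rho_0>0$, and for each $\rho\le\rho_0$ there is $\delta(t_0,\rho)>0$, with the following property. Take finitely many nonoverlapping compact intervals $J$, each with its own regular time $t_0\in J$ and radius $\rho\le\rho_0$, such that $0<|J|<\delta(t_0,\rho)$. Then, for any choice of $\rho$-splittings,*

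$$\liminf\Big(X_h-(1-\alpha)\sum_J|J|\,G(t_0,\bar N)\Big)\ge0. \tag{26}$$

*The number $\rho_0$ can be taken constant on a compact interval of regular times.*

*Proof.* We describe the construction on one interval, with $u_\pm$, $s_\pm$, $F_\pm$, $F'_\pm$, $m$, $\kappa$, $d$ and $W$ frozen at $t_0$.

We write $\vartheta$ for quantities bounded by a function of $\rho$ that tends to zero with $\rho$. The bound is required only for $J$ short enough, depending on $t_0$ and $\rho$, and for $h$ small enough, depending on $J$. The function will depend only on the data, on $\mu$, and on upper and positive lower bounds for $s_\pm$, $m$, $d$. This gives the last assertion.

Let $W_\rho>0$ be the minimum of $W$ at distance at least $\rho/2$ from $u_\pm$. By taking $J$ short, we make $\mu(J)$, $|p-p(t_0)|$ and $|x-\bar x(t_0)|$ smaller than $\rho\min(1,W_\rho)$ on $J$.

(a) *Reordering the control.* Let $a_\pm(t)=|J_\pm\cap(-\infty,t]|$. List the values that $u$ takes on $J_\pm$ as Borel functions $u^\pm$ on $[0,|J_\pm|]$, so that $u^\pm(a_\pm(t))=u(t)$ a.e. on $J_\pm$.

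Let $y$ be a Lipschitz function with $0\le y\le ch$ and

$$y\le\min(a_+,|J_-|-a_-),\qquad \dot y\in[0,1]\text{ on }J_+,\quad \dot y\in[-1,0]\text{ on }J_-,\quad \dot y=0\text{ on }J_0. \tag{27}$$

It vanishes at both ends of $J$. We delay the first list by $y$ and advance the second by $y$. That is, on $J_+\cup J_-$ we use the probability measure

$$\tilde\nu_t=(\dot a_+-\dot y)\,\delta_{u^+(a_+-y)}+(\dot a_-+\dot y)\,\delta_{u^-(a_-+y)}.$$

On a subset $J_*\subset J_0$ of measure $O(h)$, we replace $u$ by $u_+$. Elsewhere we keep $u$.

By a monotone change of variables, the primitive of $\mathbf 1_{J_+\cup J_-}(\tilde\nu-\delta_u)$ is the signed measure

$$M_t=\int_{a_-}^{a_-+y}\delta_{u^-(a)}\,da-\int_{a_+-y}^{a_+}\delta_{u^+(a)}\,da.$$

Its total variation is at most $2y$. In particular, $\tilde\nu\to\bar\nu$ weakly.

Put $h\omega_h=F(x,M)$, extended by zero outside $J$. Then

$$\frac d{dt}(\tilde x-x-h\omega_h)=F(\tilde x,\tilde\nu)-F(x,\tilde\nu)-F_x(x,M)F(x,u)+\mathbf 1_{J_*}\big(F(x,u_+)-F(x,u)\big).$$

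Gronwall's lemma gives $\tilde x-x=O(h)$. Taylor's formula and the second stability fact then give the expansion required in Lemma 3.7, with

$$h\,r_h=F_x(x,\tilde\nu)F(x,M)-F_x(x,M)F(x,u)+\mathbf 1_{J_*}\big(F(x,u_+)-F(x,u)\big).$$

This remains true when all the intervals are modified at once.

On $J_+\cup J_-$, we replace the listed values by $u_\pm$ and $x$ by $\bar x(t_0)$, and find

$$h\,r_h=-y\,(F'_-F_+-F'_+F_-)+y\dot y\,(F'_+-F'_-)(F_+-F_-)+\vartheta h.$$

We have $\int_Jy\dot y=0$ and $\int_J|r_h|\le c(|J|+|J_*|/h)$. On $J_*$, we have $p(F(x,u)-F(x,u_+))\ge(1-\vartheta)W(u)$. Hence, if $y=0$ or $|J_0|=O(h)$, identity (16) gives

$$h\,\mathcal G_J\ge m(s_++s_-)\int_{J\setminus J_0}y+(1-\vartheta)\int_{J_*}W(u)-\vartheta h|J|. \tag{28}$$

(b) *Transitions.* First take $y=0$ and $|J_*|=\min(|J_0|,\Lambda h)$. Lemma 3.7 and (28) bound $\limsup|J_*|/h$ independently of $\Lambda$. Thus $|J_0|=O(h)$, and from now on we take $J_*=J_0$.

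Since $h^2|\dot u|\le1$, each passage contributes at least $h^2\int W(u)|\dot u|\ge h^2(d-\vartheta)$ to the integral of $W(u)$. Therefore

$$\int_{J_0}W(u)\ge(1-\vartheta)\,h|J|\,d\bar N. \tag{29}$$

We shall prove that

$$\mathcal G_J\ge(1-\vartheta)\,|J|\,G(t_0,\bar N). \tag{30}$$

Suppose that $|J_0|\ge h|J|G_0/(\rho W_\rho)$. Then $\rho\int_{J_0}W(u)\ge h|J|G_0$. Adding $(1-\rho)$ times (29), we get (30) with $y=0$.

(c) *Lowering the trajectory.* In the remaining case, for $J$ short, the total variation of $E(x)$ over $J_0$ is at most $\rho h/2$. Define

$$\hat E(t)=E(x(t))-\int_{J_0\cap(-\infty,t]}\frac d{dt}E(x)-\frac{\rho h}2.$$

Then $\hat E\le E(x)\le\hat E+\rho h$, and $\hat E$ has zero derivative on $J_0$.

Let $\vartheta_0$ be a constant of type $\vartheta$ that bounds $|E'(x)F(x,u')\mp s_\pm|$ on $J$ whenever $|u'-u_\pm|\le2\rho$. Set

$$\Sigma=s_++s_-+2\vartheta_0,\qquad z=\min(G_0/q,\,1/\bar N),\qquad \Delta=2\kappa zh,$$

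$$y=\min\big\{\max(\hat E,0)/\Sigma,\ \ \Delta/\Sigma,\ \ a_+,\ \ |J_-|-a_-\big\}.$$

Each of the four functions satisfies the derivative conditions in (27), and so does $y$. Moreover, $hE'(x)\omega_h\ge-\Sigma y\ge-E(x)$. Thus Lemma 3.7 applies.

The last two functions in the minimum matter only within a distance $\rho|J|$ of the ends of $J$. Indeed, suppose that $a_+<\Delta/\Sigma$ at distance $\rho|J|$ from the left end. Then $E(x)$ has dropped by at least $(s_--\vartheta_0)\rho|J|-O(h)$. This is impossible for $J$ short and $h$ small, because $x\to\bar x$ uniformly and $\sup_JE(\bar x)=o(|J|)$ at a regular time. The right end is treated in the same way. Consequently,

$$\Sigma\int_{J\setminus J_0}y\ge\int_{J\setminus J_0}\min(\hat E+\rho h,\Delta)-\vartheta h|J|.$$

The passages cut $J$ into $N+1$ intervals, which meet alternately only $J_+$ and only $J_-$. Consider one that meets $J_\pm$ in a set of measure $l$. On it, the nonnegative function $\hat E+\rho h$ is monotone, with absolute slope at least $s_\pm-\vartheta_0$ on $J_\pm$. Its contribution to the last integral is at least

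$$\int_0^l\min\big((s_\pm-\vartheta_0)t,\Delta\big)\,dt\ \ge\ \Delta\, l-\frac{\Delta^2}{2(s_\pm-\vartheta_0)}.$$

We sum, using $1/s_++1/s_-=1/\kappa$ and $\bar Nz\le1$:

$$m(s_++s_-)\int_{J\setminus J_0}y\ \ge\ h|J|\,(2qz-q\bar Nz^2-\vartheta)\ \ge\ h|J|\,(qz-\vartheta).$$

With (28) and (29), this proves (30). We choose $\rho_0$ so that $\vartheta\le\alpha$ in (30), and conclude by Lemma 3.7. □

*Proof of Theorem 3.2.* Use the splittings $J_\pm=\{t\in J:|u-u_\pm(t_0)|\le\rho\}$. Apply Vitali's covering theorem at the regular Lebesgue points of the integrand in (15). It gives a finite family, allowed in Lemma 3.8, with

$$\sum_J2|J|\sqrt{qd}\,(t_0)\ge\mathcal A(\bar\nu)-\alpha.$$

Since $G\ge2\sqrt{qd}$ and $\alpha$ is arbitrary, $\liminf X_h\ge\mathcal A(\bar\nu)$.

For controls with cost $V_C+o(h)$, Proposition 3.6 gives $\limsup X_h\le\inf_{\mathcal S}\mathcal A$. Every sequence of such controls has a weakly convergent subsequence. Points (i) and (ii) follow, including the attainment of the minimum.

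For (iii), fix $\alpha$ and $\rho\le\rho_0$. By compactness (Cousin's lemma), $I$ has a partition into intervals $J$, each containing a time $t_0$ with $|J|<\delta(t_0,\rho)$. We take it fine enough that $|u_\pm(t)-u_\pm(t_0)|\le\rho/2$ on $J$, and that the Riemann sums of $\sqrt{qd}$ and $\sqrt{q/d}$ have errors at most $\alpha$.

The two sets in (iii) then induce $\rho$-splittings. The count $N_C(\rho)$ differs from $\sum_JN$ by at most the number of intervals. Complete the family outside $I$ by Vitali's theorem. As $X_h\to\mathcal A(\bar\nu)$, inequality (26) yields, for small $\alpha$,

$$\limsup\sum_{J\subset I}|J|\big(G(t_0,\bar N)-2\sqrt{qd}\big)\le c\alpha.$$

The function $G$ has a unique minimum and grows linearly. Hence, for each $\alpha'>0$, there is $c_{\alpha'}$ such that, uniformly on $I$,

$$|\bar N-\sqrt{q/d}|\le\alpha'+c_{\alpha'}\big(G-2\sqrt{qd}\big).$$

The upper limit in (18) is thus at most $\alpha'|I|+(1+c\,c_{\alpha'})\alpha$ for all $\rho\le\rho_0$. We choose first $\alpha'$ and then $\alpha$. □

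### 3.6 The two rhythms of the runner

We assume the hypotheses of Theorem 3.4, and write $\varepsilon=1/C$. Put

$$P(v|\bar v)=P(v)-P(\bar v)-P'(\bar v)(v-\bar v),$$

and define $K(v|\bar v)$ likewise. Both are comparable to $(v-\bar v)^2$.

#### 3.6.1 The lost distance

**Lemma 3.9.** *Every feasible race satisfies*

$$\int_0^T(\bar v-v)=\int_0^{t_1}\big(1-\lambda P'(\bar v)\big)(\bar v-v)+\int_0^T\big[me+\lambda L+\lambda P(v|\bar v)+mK(v|\bar v)\big], \tag{31}$$

*and every term on the right is nonnegative. The same holds for relaxed races, with $L$ averaged. In particular, $D_\infty=\int_0^T\bar v$.*

*Proof.* By (6),

$$e-\bar e+K(v)-K(\bar v)+\int_0^t\big(P(v)-P(\bar v)+L\big)=0. \tag{32}$$

Integrate against $m$, using $m\bar e=0$ and $\int_t^Tm=\lambda(t)$. Add $\int(\bar v-v)$ and use (10). For the signs, note that $v\le\bar v\le v_*$ on $[0,t_1]$. □

On $[t_2,T]$, let $\varrho(t)$ be the distance to $\{t_2,T\}$, and let $g_2=2(\varepsilon m\lambda wK'k)^{1/2}$, evaluated along the relaxed race. By (10),

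$$\int_{t_2}^Tg_2=A\varepsilon^{1/2},\qquad g_2\asymp(\varepsilon\varrho)^{1/2},\qquad |\dot g_2|\le c(\varepsilon/\varrho)^{1/2}. \tag{33}$$

#### 3.6.2 A feasible race

**Lemma 3.10.** *We have $D_\infty-D_C\le A\varepsilon^{1/2}+B\varepsilon^{2/3}+O(\varepsilon^{3/4})$.*

*Proof.* A *cycle* with parameters $(\ell,f_0)$ monitors either $v$ or $e$. The force decreases from $f_M$ to $0$ at rate $C$, and stays at $0$ for a time $(1-f_0/f_M)\ell$. It then increases to $f_M$ at rate $C$, and stays there until the monitored variable returns to its value at the start of the cycle.

(a) Let $\ell=\ell_1\varepsilon^{1/3}$. Use full force until $v=v_*+k\ell/2$, and then cycles $(\ell,\phi(v_*))$ monitoring $v$. During these cycles, $\dot v=f-\phi(v_*)+O(\varepsilon^{1/3})$. Each one lasts $\ell+O(\varepsilon^{2/3})$, and on it $v-v_*$ is within $O(\varepsilon^{2/3})$ of a sawtooth between $\pm k\ell/2$. Over one cycle,

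$$\int(v-v_*)=O(\varepsilon),\qquad \int P(v|v_*)=\frac{P''(v_*)k^2\ell^3}{24}+O(\varepsilon^{4/3}),\qquad \int L=2\varepsilon w(v_*)+O(\varepsilon^{4/3}).$$

As long as $t\le t_2$, the integral in (32) is $O(\varepsilon^{2/3})$, and $|e-\bar e|\le c_1\varepsilon^{1/3}$ for some $c_1$.

Stop after the last cycle that ends with $\bar e\ge(c_1+1)\varepsilon^{1/3}$. Then keep full force until $e=c_2\varepsilon$, where $c_2$ is a large constant. Since $f_Mv_*>\sigma$, this happens at a time $t_3=t_2+O(\varepsilon^{1/3})$. The race is feasible up to $t_3$, and contributes at most $B\varepsilon^{2/3}+O(\varepsilon)$ to (31). The integral in (32) is still $O(\varepsilon^{2/3})$.

(b) After $t_3$, use cycles monitoring $e$. For a cycle starting at $t$, let $\hat t$ be the nearest point of $[t_2+\varepsilon^{1/4},T-\varepsilon^{1/4}]$. Take $f_0=\bar f(\hat t)$ and $\ell=\ell_2(\hat t)\varepsilon^{1/2}$, so that $\varepsilon^{5/8}/c\le\ell\le c\varepsilon^{3/8}$. As long as $|v-\bar v|\le\varepsilon^{1/4}$, equation (6) gives

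$$\dot e=K'(\bar v(\hat t))(f_0-f)-L+O(\varepsilon^{1/4}).$$

A ramp changes $e$ by $O(\varepsilon)$, so $e\ge0$ if $c_2$ is large. Up to factors $1+O(\varepsilon^{1/4})$, the cycle has length $\ell$, and $\int e=K'k\ell^2/2$ and $\int L=2\varepsilon w$, with coefficients taken at $\hat t$.

It follows that $e\le c\varepsilon^{3/8}$ and $\int_{t_3}^tL\le c\varepsilon^{3/8}$. By (32) and Gronwall's lemma,

$$|v-\bar v|\le c(\varepsilon^{3/8}+\bar e)\le c\varepsilon^{1/3}.$$

Thus the assumed bound on $v-\bar v$ persists up to $T$. Since $\bar e=0$ after $t_2$, the last two terms of (31) contribute $O(\varepsilon^{3/4})$ on $[t_3,T]$.

On a cycle, $m$ and $\lambda$ exceed their values at $\hat t$ by at most a factor $1+c\varepsilon^{1/4}/\varrho(\hat t)$. The mean of $me+\lambda L$ on the cycle is therefore at most $(1+c\varepsilon^{1/4}/\varrho(\hat t))\,g_2(\hat t)$. A last, incomplete cycle costs $O(\varepsilon)$. By (33) and the integrability of $\varrho^{-1/2}$, the sum is at most $A\varepsilon^{1/2}+O(\varepsilon^{3/4})$. □

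#### 3.6.3 The cost of a phase

Let $v_0$ and $f_0$ range in fixed compact subsets of $(0,v_M)$ and $(0,f_M)$. In the next lemma, $w=w(v_0)$ and $k=f_0(f_M-f_0)/f_M$. Put $\gamma_1=1/2$ and $\gamma_2=1/12$. For $i\in\{1,2\}$ and $a,b>0$, let

$$g=\min_{\ell>0}\big(a\gamma_i(k\ell)^i+2b\varepsilon w/\ell\big),$$

and let $\ell$ denote the minimizer. Set $s=f_M-f_0$ for a push and $s=f_0$ for a coast. A *piece* of an interval $J$ is its intersection with a phase, when this has positive length. We write that length as $r\,k\ell/s$, and put $\chi(r)=(r-1)^2/(r+1)$.

**Lemma 3.11.** *Let $\varepsilon^{1/4}\le\theta\le c\varepsilon^{1/6}$ and $g\le cb\varepsilon^{5/12}$. Suppose that, on $J$, a feasible race and a Lipschitz function $z$ satisfy, for a fixed sign,*

$$|v-v_0|\le c\theta,\qquad |\dot z\pm(f-f_0)|\le c(\theta+L),$$

*with $z\ge0$ if $i=1$. Then, for small $\varepsilon$ and a constant $c'$ independent of $a$, $b$, $J$,*

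$$\int_J\big(a|z|^i+bL\big)\ge(1-c'\theta)\,g|J|-c'b\varepsilon+\frac{b\varepsilon}{c'}\sum_{\rm pieces}\chi(r). \tag{34}$$

*Proof.* By concavity, $L\asymp\min(f,f_M-f)$ for $v$ near $v_0$. The derivative $L_v$ is Lipschitz in $f$ and vanishes at $0$ and $f_M$. Hence $L(v,f)\ge(1-c\theta)L(v_0,f)$.

Let $\delta=\varepsilon^{1/8}$. Call a piece *inner* if it is neither the first nor the last. On an inner piece, $f$ crosses $[\delta,f_M-\delta]$. Since $\varepsilon|\dot f|\le1$ and $\delta^2\le\theta$, such a piece satisfies

$$\int L\ge(1-c\theta)\,\varepsilon w. \tag{35}$$

Put $\beta_s=2b\varepsilon wk/s$, and consider a piece of length $l=rk\ell/s$. The optimality of $\ell$ gives $gl=(1+1/i)\beta_sr$, and

$$a\gamma_is^il^{i+1}=\beta_sr^{i+1}/i\ \ge\ gl-\beta_s+\beta_s(r-1)^2. \tag{36}$$

We claim that, on every piece,

$$\int\big(a|z|^i+bL\big)\ge(1-c\theta)\Big[gl-\beta_s+\tfrac12\beta_s\chi(r)+b\varepsilon w\,\mathbf 1_{\rm inner}\Big]. \tag{37}$$

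If $r\le1/4$, the first three terms in the bracket have a nonpositive sum, and (35) suffices.

If $r>1/4$ and $\int L\ge\delta\theta l$, the bracket is at most $cgl$. This is less than $b\delta\theta l$, because $\delta\theta\ge\varepsilon^{3/8}$ and $5/12>3/8$.

Finally, suppose that $\int L<\delta\theta l$. We have $f_M-f\le cL/\delta$ on a push, and $f\le cL/\delta$ on a coast. Thus $z$ is within $c\theta l$ of an affine function of absolute slope $s$. It follows that $\int|z|^i\ge(1-c\theta)\gamma_is^il^{i+1}$, where we use $z\ge0$ if $i=1$. Now (35) and (36) give (37).

The pieces alternate, and the two values of $\beta_s$ have sum $2b\varepsilon w$. Summing (37) proves (34). □

*Proof of Theorem 3.4.* Consider an optimal race. By Lemmas 3.9 and 3.10, $\int_{t_1}^T(v-\bar v)^2\le c\varepsilon^{1/2}$. Since $v-\bar v$ is uniformly Lipschitz, $|v-\bar v|\le c\varepsilon^{1/6}$ on $[t_1,T]$.

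On $J=[t_1,t_2]$, apply Lemma 3.11 with

$$i=2,\quad z=v-v_*,\quad v_0=v_*,\quad f_0=\phi(v_*),\quad a=\lambda P''(v_*)/2,\quad b=\lambda,\quad \theta=\varepsilon^{1/6}.$$

We have $\lambda P(v|v_*)\ge(1-c\theta)az^2$ and $g|J|=B\varepsilon^{2/3}$. This arc therefore contributes to (31) at least

$$B\varepsilon^{2/3}-c\varepsilon^{5/6}+\frac\varepsilon c\sum\chi(r). \tag{38}$$

On $[t_2,T]$, let $Y=\max|v-\bar v|$. The last two terms of (31) contribute at least $Y^3/c$. Divide $[t_2+\varepsilon^{1/6},T-\varepsilon^{1/6}]$ into intervals $J$ of lengths between $\varepsilon^{1/4}$ and $2\varepsilon^{1/4}$. Let $v_0$ and $f_0$ be the values of $\bar v$ and $\bar f$ at a point of $J$. By (6), Lemma 3.11 applies with

$$i=1,\quad z=e/K'(v_0),\quad a=K'(v_0)\min_Jm,\quad b=\min_J\lambda,\quad \theta=\varepsilon^{1/4}+Y.$$

Indeed, $g=2(ab\varepsilon wk)^{1/2}$ and $b\ge\varepsilon^{1/6}/c$, so that $g\le cb\varepsilon^{5/12}$.

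On $J$, we have $g\ge(1-c\varepsilon^{1/4}/\varrho)\,g_2$. The integral of $g_2$ over the two omitted end intervals is $O(\varepsilon^{3/4})$, and there are $O(\varepsilon^{-1/4})$ intervals $J$. Hence the last arc contributes at least

$$A\varepsilon^{1/2}-c\varepsilon^{3/4}-c\varepsilon^{1/2}Y+\frac{Y^3}c+\frac\varepsilon c\sum b\,\chi(r). \tag{39}$$

As $Y^3/c-c\varepsilon^{1/2}Y\ge-c'\varepsilon^{3/4}$, point (i) follows from (38), (39) and Lemma 3.10.

The same inequalities give $\sum\chi(r)\le c\varepsilon^{-1/4}$, summed over the pieces of the intervals $J$ that meet $I$. On these intervals, $k\ell/s\le c\varepsilon^{1/3}$.

If $|r-1|\ge\alpha$, then $r\le c_\alpha\chi(r)$. Such pieces therefore have total length $O(\varepsilon^{1/12})$. Since $r\le3+\chi(r)$, the same bound holds for the pieces that are not inner. The remaining pieces are whole phases with $|r-1|<\alpha$. Their reference lengths $k\ell/s$ agree with those in (ii) up to a factor $1+o(1)$. This proves the convergence in measure.

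Finally, $\int_I|f-f_M\mathbf 1_{\rm push}|\le c\varepsilon^{-1/8}\int_IL\le c\varepsilon^{3/8}$. □

## 4 Conclusion

Under (H1) and (H2), the cost of a rate bound at order $C^{-1/2}$ can be computed from the relaxed solutions and their multipliers alone. The same quantities give the switching frequency on regular boundary arcs.

For the three-arc race (7), oscillations occur on two scales. In mid-race, their period balances the cost of the ramps against the convexity of the power $P$. After exhaustion, each push must be paid for by the preceding coast, and the oscillations are asymptotically faster. The last arc, however short, dominates the loss for large $C$.

These results are asymptotic in $C$ and do not assert exact periodicity. They do not cover the particular simulations of [2], where $\sigma$ is piecewise linear and vanishes at zero energy. We have not treated several state constraints, or three or more minimizers of the Hamiltonian on the contact set.

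## A Qualification and uniqueness of the runner's multiplier

*Proof of Corollary 3.3.* The state consists of the distance, $v$ and $e$. We take $E=e$, and $\Phi$ equal to minus the distance. The zero force is feasible. Fix an optimal relaxed race, whose speed and energy we denote here by $v$ and $e$. Steps (a) and (c) adapt arguments from [2, Section 3.3].

(a) *Full force cannot follow a contact.* Let $t\in\Gamma$, so that $t>0$. Since $\dot e\ge\sigma(e)-f_Mv$ and $e\ge0$ before $t$, we have $f_Mv(t)\ge\sigma(0)$. Under full force after $t$, the speed would increase strictly. Then $\dot e<\sigma(e)-\sigma(0)\le ce$, which contradicts $e\ge0$ and $e(t)=0$.

(b) *Existence.* By optimality, no $\xi\in\mathcal C$ satisfies both $\bar\Phi'\xi(T)<0$ and $\bar E'\xi>0$ on $\Gamma$. Separation gives a nonzero pair $(\alpha,\mu)\ge0$ such that $\alpha\bar\Phi'\xi(T)\ge\int\bar E'\xi\,d\mu$ on $\mathcal C$.

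Suppose that $\alpha=0$. The minimum condition then holds with $\Phi'$ replaced by zero in (13). Just before $t_*=\max\operatorname{supp}\mu$, we have $p_e<0$ and $p_v=o(|p_e|)$. The control therefore maximizes $\dot e$ up to $o(1)$. Zero force gives $\dot e\ge\sigma(e)$, which is close to $\sigma(0)>0$. So $e$ increases strictly just before $t_*$, contradicting $e(t_*)=0$. Thus $\alpha>0$, and a multiplier exists.

(c) *Two minimizers.* For any multiplier,

$$p_e(t)=-\int_{(t,T]}\exp\Big(\int_t^{t'}\sigma'(e)\Big)\,d\mu(t')\le0.$$

Hence $H$ is concave in $f$. Put

$$\Psi=\frac{H(\cdot,f_M)-H(\cdot,0)}{f_M}=p_v-p_eK'(v).$$

The force is zero where $\Psi>0$, and maximal where $\Psi<0$.

Let $t\in\Gamma$. Zero force cannot be used just before $t$, so $\Psi(t-)\le0$. By (a), or by $\Psi(T)=0$, we have $\Psi(t)\ge0$. But $\Psi(t)-\Psi(t-)=-K'(v)\mu(\{t\})$. It follows that $\mu$ has no atoms and that $\Psi=0$ on $\Gamma$.

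Suppose that $p_e(t)=0$ at some $t\in\Gamma$ with $t<T$. Then $p_e=0$ and $\dot p_v=1+\phi'(v)p_v$ on $[t,T]$. This gives $\Psi(t)=p_v(t)<0$, a contradiction. So $\lambda=-p_e>0$ on $\Gamma\setminus\{T\}$, and there $W=\lambda L$, whose only zeros are $0$ and $f_M$. This proves (H2).

(d) *Uniqueness.* Let $\pi$ be the difference of two costates. It is continuous, vanishes at $T$, and satisfies $|\pi_v(t)|\le c\int_t^T|\pi|$. On $\Gamma$, we have $\pi_v=\pi_eK'(v)$ with $K'(v)\ge\sigma(0)/f_M$. So $\pi_e$ satisfies the same bound there.

Outside $\Gamma$, we have $\dot\pi_e=-\sigma'(e)\pi_e$. This carries the bound backward from the next point of $\Gamma\cup\{T\}$. Gronwall's lemma gives $\pi=0$, and (H1) follows.

Finally, a.e. on $\Gamma$, equation (6) gives $s(t,0)=K'\bar f$ and $s(t,f_M)=-K'(f_M-\bar f)$. Thus $\kappa=K'k$ and $d=\lambda w$ a.e. on $\Gamma_2$, while $k=0$ a.e. on $\Gamma\setminus\Gamma_2$. Theorem 3.2 gives the stated limit. □
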